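# How Much Can Magic Add to a Matchgate Loss Landscape? Optimal Bounds at Every Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaz et al. computed the loss variance of deep matchgate circuits for arbitrary inputs, and found magic states of exponential extent with no barren plateau. We determine how far such examples can be pushed. Let the circuit be a 2-design over the matchgate group, and let the observable have fixed Majorana degree $\kappa\ge3$ and the Hilbert–Schmidt norm of a Pauli string. Free inputs (Gaussian states and their parity-breaking analogues) reach variance $\Theta(n^{-\lceil\kappa/2\rceil})$. We prove that the landscape of every $n$-qubit input agrees with that of a mixture of $n$ free states up to mean squared error $O(n^{-\lceil\kappa/2\rceil-1})$. Explicit inputs show that this exponent is optimal for each such $\kappa$, even or odd. The main step is a mean-field theorem: for a Hamiltonian of fixed degree $\kappa$, the best free state misses the top eigenvalue by at most $O(n^{(\lfloor\kappa/2\rfloor-1)/2})$ times the $\ell_2$ norm of the coefficients. We prove that the mixture exists, but give no efficient way to find it.

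---

*Introduction.* A variational quantum model is useful only if it can be trained and if its landscape holds something beyond a simple classical model. Lie algebraic methods [2] control the main obstacle to training, barren plateaus (BPs), when the state or observable lies in the circuit's algebra. For matchgate circuits, Diaz, García-Martín, Kazi, Larocca and Cerezo [1] removed this restriction. They exhibited BP-free inputs of exponential Gaussian extent, and asked whether absence of BPs forces classical simulability. We study a quantitative form of their question: *How large can the part of a landscape be that no mixture of free-fermion inputs reproduces?*

The largest possible size of degree-$\kappa$ correlations is understood at fixed even degree [3,4], and there are related bounds for reduced density matrices [5]. These results do not describe the correlations of a given state. Fermionic de Finetti theorems do, under assumptions such as permutation symmetry, replica symmetry or a high-degree interaction graph [6]. The closest work is by Parekh [7]. He compares the quartic moments of any state with those of a Gaussian mixture, derives a Frobenius-norm bound for quartic Hamiltonians, and shows that Gaussian states reach a third of the top eigenvalue of any sum of squares of quadratics. We claim no novelty at degree four.

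In this work we answer the question, up to constants, at every fixed degree. This includes the odd modules, which appear once non-fermionic states and measurements are allowed as in [1]. In each case the answer is smaller than the best free variance by a factor of order $n$. Fixed degree is the relevant regime, since modules of growing degree have superpolynomially small variance for every input. Proofs are in the Supplemental Information (SI).

*Background.* Let $c_1,\dots,c_{2n}$ be the Jordan–Wigner Majoranas, $P=Z^{\otimes n}$ the parity, and $G$ the matchgate group. The module $\mathcal B_\kappa$ is spanned by the ordered products $c_S$ with $|S|=\kappa$. For real coefficients $f=(f_S)$, put
$$H(f)=\sum_S i^{\lfloor |S|/2\rfloor}f_S\,c_S .$$
This operator is Hermitian. We write $f_\kappa$ for the degree-$\kappa$ part and $|f|$ for the $\ell_2$ norm. We identify degree-two coefficients with antisymmetric matrices $K$ and write $Q(K)=H(K)$.

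The moments of a state are defined by $\langle f,m(\rho)\rangle=\mathrm{Tr}[\rho H(f)]$. Its covariance matrix is $\Gamma=m_2(\rho)$, and the $\kappa$-purity of [1] is $\mathcal P_\kappa(\rho)=2^{-n}|m_\kappa(\rho)|^2$. A state is *even* if it commutes with $P$.

The loss is $\ell_\theta(\rho,O)=\mathrm{Tr}[U(\theta)\rho U^\dagger(\theta)O]$, and we assume throughout that $U(\theta)$ is a 2-design over $G$. Let $O\in\mathcal B_\kappa$ with $\kappa\notin\{0,n,2n\}$. The loss then has mean zero, and Corollary 1 of [1], extended by linearity to $\rho-\sigma$, gives
$$\mathbb E_\theta\big[(\ell_\theta(\rho,O)-\ell_\theta(\sigma,O))^2\big]=\frac{\|O\|_2^2}{2^n}\,\frac{|m_\kappa(\rho)-m_\kappa(\sigma)|^2}{\binom{2n}{\kappa}} .\tag{1}$$

We call a pure state *free* if it equals $U(\alpha|0\rangle+\beta|1\rangle)|0\rangle^{\otimes n-1}$ with $U\in G$ and $\alpha,\beta$ real. These are the Gaussian states and their displaced versions [8], and their moments are Pfaffians. At fixed $\kappa$, the first and third examples of [1] show that free states reach variance $\Theta(n^{-\lceil\kappa/2\rceil})$. Let $E_{\rm free}(f)$ be the largest expectation of $H(f)$ in a free state.

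*Results.* We begin with two lemmas whose constants do not depend on $n$. A *joint measurement* of $Q(K_1),\dots,Q(K_A)$ is an isometry $V$ together with commuting self-adjoint readouts $x_a$ defined on its range. Its *error* is
$$\sup_{\|\psi\|=1}\Big(\sum_a\|(x_aV-VQ(K_a))\psi\|^2\Big)^{1/2}.$$

**Lemma 1.** *Every finite family $Q(K_a)$ has a joint measurement with error at most $C(\sum_a|K_a|^2)^{1/2}$, where $C$ is absolute.*

For an even state $\rho$ and $\eta\in[0,1]$, let $\rho^\eta$ be the output of a beam splitter of transmissivity $1-\eta$ that mixes $\rho$ with the Gaussian state of the same covariance. Measuring the other output localizes any chosen quadratics.

**Lemma 2.** *For every even $\rho$, every $0<\eta\le1/2$ and every finite family $K_a$, the state $\rho^\eta$ is a finite mixture $\mathbb E\rho_x$ of even states with*
$$\mathbb E\sum_a\mathrm{Var}_{\rho_x}Q(K_a)\le C\eta^{-2}\sum_a|K_a|^2 .$$

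Measuring and conditioning is the method of Brandão and Harrow [9]. We apply it at geometrically increasing strengths, in the spirit of stochastic localization [10]. The beam splitter preserves the covariance, so each round costs only a fraction of the non-Gaussian energy that remains. Set
$$\omega_j=n^{(\lfloor j/2\rfloor-1)/2}.$$

**Theorem 1.** *Let $f$ have degree at most $r$, with all terms of even degree or all terms of odd degree. Then*
$$\lambda_{\max}(H(f))\le E_{\rm free}(f)+C_r\sum_{j\ge3}\omega_j|f_j| ,\tag{2}$$
*where $C_r$ depends only on $r$.*

For even degrees, this bounds the error of Hartree–Fock–Bogoliubov theory for $k$-body interactions at any fixed $k$. For cubic operators, the error is an absolute constant times $|f|$. By duality and a matching construction we obtain our main result.

**Theorem 2.** *Fix $j\ge3$, and let $n>j$ and $\kappa\in\{j,2n-j\}$. Assume the circuit is a 2-design over $G$.*

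*(a) For every state $\rho$ there is a uniform mixture $\sigma$ of $n$ free states such that every $O\in\mathcal B_\kappa$ with $\|O\|_2^2\le2^n$ satisfies*
$$\mathbb E_\theta\big[(\ell_\theta(\rho,O)-\ell_\theta(\sigma,O))^2\big]\le C_j\,n^{-\lceil j/2\rceil-1}.\tag{3}$$

*(b) There is $c_j>0$ such that, for all large $n$, some pure $\rho$ makes the left side of (3) at least $c_jn^{-\lceil j/2\rceil-1}$. This holds for every mixture $\sigma$ of free states and every $O\in\mathcal B_\kappa$ with $\|O\|_2^2=2^n$.*

Thus, in these modules, a landscape whose variance is much larger than $n^{-\lceil j/2\rceil-1}$ is reproduced to vanishing relative mean squared error by $n$ Wick calculations. The extent of the input plays no role.

Theorem 1 also constrains the purities. Let $a_k(\rho)=2^n\mathcal P_{2k}(\rho)/\binom nk$, which equals $1$ for pure Gaussian states.

**Corollary 1.** *Fix $r$ and let $n\ge r$. For every state $\rho$ there is a random variable $x\in[-1,1]$ with $a_k(\rho)=\mathbb E[x^k]+O_r(n^{-1/2})$ for $1\le k\le r$.*

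In particular, for fixed $k\ge2$ we have $a_k\le a_2$ and $a_{2k}\ge a_2^k$, up to $O(n^{-1/2})$. The monogamy relation of [1] says that purity lost from one module appears in others. Corollary 1 shows that a small $a_2$ forces every higher $a_k$ of fixed degree to be small too.

*Illustrative examples.* The lower bounds come from the three-form of the seven-dimensional cross product [11],
$$\varphi=e_{123}+e_{145}+e_{167}+e_{246}-e_{257}-e_{347}-e_{356}.$$
The operator $H(\varphi)$ has top eigenvalue $7$, while free states reach at most $3$.

For $\kappa=2k+1\ge3$, put four qubits in the top eigenvector of $H(\varphi)$ and the rest in $|0\rangle$. Every mixture $\sigma$ of free states then obeys
$$|m_\kappa(\rho)-m_\kappa(\sigma)|^2\ge\tfrac{16}{7}\tbinom{n-4}{k-1}.\tag{4}$$

For $\kappa=2k\ge4$, take $b$ blocks of four qubits. Put each block in the top eigenvector of $H(e_8\wedge\varphi)$, and the remaining qubits in $|0\rangle$. Then
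$$|m_\kappa(\rho)-m_\kappa(\sigma)|^2\ge\tfrac{16}{7}\,b\tbinom{n-4b}{k-2}.\tag{5}$$
This block state has definite parity and zero covariance. By the four-mode normal form used in [1], it is that paper's $\tau=\pi$ magic state up to a Bogoliubov transformation. So those magic states, padded with vacuum, already have the largest possible order in every even module of fixed degree.

*Discussion and Outlook.* In a module of fixed degree, the part of a deep matchgate landscape that free mixtures miss is at most $O(1/n)$ of the largest variance, and some inputs attain this order. This is a statement about representing the landscape. It does not rule out a quantum advantage in finding the mixture.

Two questions remain. We have not optimized the dependence of the constants on the degree. Also, Theorem 1 treats even and odd polynomials separately, and we do not know whether it holds for their sums.

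---

# Supplemental Information

## I. Preliminaries

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the largest degree involved.

**Forms.** Coefficient vectors are elements of the exterior algebra $\bigoplus_j\Lambda^j(\mathbb R^{2n})$, with orthonormal basis $e_S$. Put $c(f)=\sum f_Sc_S$, and let $\iota_h$ be the adjoint of $g\mapsto h\wedge g$. Then $|h\wedge g|\lesssim|h||g|$ and $|\iota_hg|\lesssim|h||g|$. For a vector $v$ and an odd form $y$,
$$c(v\wedge y)=\tfrac12[c(v),c(y)],\qquad c(\iota_vy)=\tfrac12\{c(v),c(y)\}.\tag{S1}$$

For $K\in\Lambda^2$, the Frobenius norm satisfies $|K|_F^2=2|K|^2$, and
$$Q(K)^2=|K|^2+H(K\wedge K),\qquad Q(K)^2\le n|K|^2.\tag{S2}$$
The sum $\sum_aQ(K_a)^2$ is a linear and monotone function of the operator $\sum_a|K_a\rangle\langle K_a|$ on $\Lambda^2$.

**Free states.** Every covariance matrix has operator norm $\|\Gamma\|\le1$, so $|\Gamma|^2\le n$. Each such $\Gamma$ defines a Gaussian state $\sigma_\Gamma$, which is a mixture of pure Gaussian states. Wick's theorem reads $m(\sigma_\Gamma)=\exp\Gamma=\sum_k\Gamma^{\wedge k}/k!$. Measuring $Z$ on a qubit of a Gaussian state leaves Gaussian conditional states [12].

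Let $u$ be a unit vector with $\Gamma u=0$. The state $(1+c(u))\sigma_\Gamma$ has moments $(1+u)\wedge\exp\Gamma$. Up to an element of $G$, it is a mixture of states $|+\rangle|z\rangle$ with $z$ a bit string. These are free, because $X_1X_i\in G$ up to phase.

Conversely, expanding $(\alpha|0\rangle+\beta|1\rangle)|0\cdots0\rangle$ shows that a free state has the even moments of a Gaussian state. Its odd moments are $2\alpha\beta\,u\wedge\exp\Gamma$ for some $u,\Gamma$ as above.

Compressing $\Gamma$ to $u^\perp$ does not change $u\wedge\exp\Gamma$. Hence, for odd $f$ and every covariance $\Gamma$,
$$|(\iota_{\exp\Gamma}f)_1|\le E_{\rm free}(f).\tag{S3}$$

**Beam splitters.** We use the fermionic convolution of [13]. Let $\rho,\sigma$ be even. On $\rho\otimes\sigma$ take the Majoranas $c_\mu\otimes1$ and $d_\mu=P\otimes c_\mu$, and put
$$c'=\sqrt{1-\eta}\,c+\sqrt\eta\,d,\qquad d'=\sqrt\eta\,c-\sqrt{1-\eta}\,d .$$
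Expanding $c'_S$ shows that the state of the $c'$ modes has moments
$$\Big(\sum_k(1-\eta)^km_{2k}(\rho)\Big)\wedge\Big(\sum_k\eta^km_{2k}(\sigma)\Big).$$

Let $\rho$ have covariance $\Gamma$, and write $m(\rho)\wedge\exp(-\Gamma)=1+w_4+w_6+\cdots$, with $w_0=1$ and $w_2=0$. Taking $\sigma=\sigma_\Gamma$ gives $\rho^\eta$. Taking $\sigma=\sigma_{-\Gamma}$ and $\eta=1/2$ gives a state $\tau$ of zero covariance, which we call the *centered state* of $\rho$. Their moments are
$$m(\rho^\eta)=\sum_k(1-\eta)^kw_{2k}\wedge\exp\Gamma,\qquad m_{2k}(\tau)=2^{-k}w_{2k}.\tag{S4}$$
In particular, $\rho^\eta$ has covariance $\Gamma$, and $\rho^1=\sigma_\Gamma$.

By (S2), $\mathrm{Var}_\rho Q(K)=\mathrm{Var}_{\sigma_\Gamma}Q(K)+\langle K\wedge K,w_4\rangle$. By Wick's theorem,
$$\mathrm{Var}_{\sigma_\Gamma}Q(K)=|K|^2-\tfrac12\mathrm{Tr}(K\Gamma K\Gamma)\le2|K|^2.$$
Therefore
$$\mathrm{Var}_{\rho^\eta}Q(K)\le(1-\eta)^2\,\mathrm{Var}_\rho Q(K)+\big(1-(1-\eta)^2\big)\,2|K|^2,\tag{S5}$$
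$$\langle Q(K)^2\rangle_\tau\le|K|^2+\mathrm{Var}_\rho Q(K).\tag{S6}$$

## II. Two operator inequalities

The first inequality reduces any degree to quadratics. It uses the cancellation at odd distances that underlies [3–5], but stops the recursion at degree two.

**Supplemental Lemma 1.** *For $f\in\Lambda^j$ with $j\ge2$,*
$$H(f)^2\lesssim\omega_j^2\Big(|f|^2+\sum_{|R|=j-2}Q(\iota_{e_R}f)^2\Big).$$
*For $j=3$ we have $H(f)^2\le\sum_\nu Q(\iota_{e_\nu}f)^2$.*

*Proof.* Put $A_R=\sum_{S\supseteq R}f_Sc_S=c_R\,c(\iota_{e_R}f)$, and
$$T_l=\sum_{|R|=j-l}A_R^\dagger A_R\ge0,\qquad D_l=\sum_{|S\setminus S'|=l}f_Sf_{S'}\,c_S^\dagger c_{S'} .$$
Then $T_j=H(f)^2$ and $T_0=|f|^2$, and $T_2$ is the sum of squares in the statement. Counting the sets $R\subseteq S\cap S'$ gives
$$T_l=\sum_{l'\le l}\tbinom{j-l'}{l-l'}D_{l'} .$$

For odd $l$, each $c_S^\dagger c_{S'}$ in $D_l$ is anti-Hermitian. The terms $(S,S')$ and $(S',S)$ therefore cancel, and $D_l=0$. Inverting the unitriangular system gives $T_l\lesssim\sum_{l'<l}T_{l'}$ for odd $l$.

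For every $l\ge1$ and $|R|=j-l$, we have $lA_R=\sum_{\mu\notin R}A_{R\cup\mu}$. Cauchy–Schwarz gives $T_l\lesssim nT_{l-1}$.

Use the first bound at odd $l\ge3$ and the second at even $l\ge4$. By induction, $T_l\lesssim\omega_l^2(T_0+T_2)$ for $l\ge2$. When $j=3$, we have $T_3=D_0+D_2\le3D_0+D_2=T_2$. ∎

Together with (S2), this gives
$$\|H(f)\|^2\lesssim n^{\lfloor j/2\rfloor}|f|^2\qquad(f\in\Lambda^j).\tag{S7}$$

The next inequality also follows from Parekh's theorem on sums of squares [7]. We give a direct proof.

**Supplemental Lemma 2.** *Let $X\ge0$ be a real $2n\times2n$ matrix such that $\sum_a\langle K_a,W\rangle^2\le\mathrm{Tr}(W^TXW)$ for all $W\in\Lambda^2$. Then*
$$\sum_aQ(K_a)^2\le28\,t,\qquad t=\mathrm{Tr}X+\sum_a|K_a|^2 .$$

Everything depends only on $\sum_a|K_a\rangle\langle K_a|$, so the sum over $a$ may include an average over a random parameter.

*Proof.* Let $\beta$ be the best constant for this $n$. It is finite by (S2). We may assume that $X>0$ is diagonal with nonincreasing entries.

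Let $L_a$ be the strictly upper triangular part of $K_a$. Given a real matrix $M$, apply the hypothesis to the antisymmetric matrix with the same strictly upper part. This gives
$$\sum_a\big(\mathrm{Tr}\,L_a^TM\big)^2\le2\,\mathrm{Tr}(M^TXM).$$
Put $Y=2X+\sum_aL_aL_a^T$ and $B_a=Y^{-1/2}L_a$. Then $\mathrm{Tr}\,Y\le2t$. For all reals $z_a$ and matrices $M_a$,
$$\Big|\sum_az_aB_a\Big|_F^2\le\sum_az_a^2,\qquad\Big|\sum_aB_aM_a\Big|_F^2\le\sum_a|M_a|_F^2 .\tag{S8}$$
The first bound follows from the preceding display by duality. The second follows from $\sum_aB_aB_a^T\le1$.

Let $b_{a\mu}$ be row $\mu$ of $B_a$. Put $v_\mu=Y^{1/2}e_\mu$ and $y_\mu=\sum_ab_{a\mu}\wedge K_a$. Since $K_a=\sum_\mu v_\mu\wedge b_{a\mu}$,
$$\sum_aQ(K_a)^2=\sum_a|K_a|^2+\sum_\mu H(v_\mu\wedge y_\mu).$$
Set $K'_{\mu\nu}=\iota_{e_\nu}y_\mu$. In any state, (S1), Cauchy–Schwarz and the cubic case of Supplemental Lemma 1 give
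$$\Big\langle\sum_\mu H(v_\mu\wedge y_\mu)\Big\rangle^2\le\mathrm{Tr}\,Y\sum_\mu\langle H(y_\mu)^2\rangle\le2t\sum_{\mu,\nu}\langle Q(K'_{\mu\nu})^2\rangle .$$

We now check the hypothesis for the family $K'$. The number $\langle K'_{\mu\nu},W\rangle$ is the $(\mu,\nu)$ entry of
$$\sum_a\big(\langle K_a,W\rangle B_a-B_aWK_a^T\big).$$
By (S8), the hypothesis holds with $X'=2X+2\sum_aK_a^TK_a$, and $\mathrm{Tr}X'\le4t$. The wedge map $\Lambda^1\otimes\Lambda^2\to\Lambda^3$ has norm $\sqrt3$, so (S8) also gives
$$\sum_{\mu,\nu}|K'_{\mu\nu}|^2=3\sum_\mu|y_\mu|^2\le9\sum_{\nu<\nu'}\Big|\sum_a(K_a)_{\nu\nu'}B_a\Big|_F^2\le9t .$$
Thus $\sum Q(K'_{\mu\nu})^2\le13\beta t$. It follows that $\beta\le1+\sqrt{26\beta}$, and so $\beta\le28$. ∎

## III. Proof of Lemma 1

Let $\nu$ be the infimum of the valid constants for this $n$. Reading out zero shows that $\nu\le\sqrt n$. We will prove $\nu\le C+\nu/2$ with $C$ absolute.

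Normalize $\sum_a|K_a|^2=1$, and put $\gamma=\sum_a|K_a\rangle\langle K_a|$ and $\delta=1/24$.

**Splitting the family.** For symmetric $X$, define $\hat X$ on $\Lambda^2$ by $\langle W,\hat XW\rangle=\mathrm{Tr}(W^TXW)$. The adjoint of $X\mapsto\hat X$ is the positive linear map $D$ with $D(|E\rangle\langle E|)=E^TE$. Consider the dual semidefinite programs
$$\max\{\mathrm{Tr}\,\gamma M:\ 0\le M\le1,\ D(M)\le\delta\},$$
$$\min\{\delta\,\mathrm{Tr}X+\mathrm{Tr}Z:\ X,Z\ge0,\ \gamma\le\hat X+Z\}.$$
Both are strictly feasible. Hence there are optimizers with $\delta\,\mathrm{Tr}X+\mathrm{Tr}Z\le1$ and $Z(1-M)=0$. The projector $\Pi$ onto the range of $Z$ satisfies $\Pi\le M$, so $D(\Pi)\le\delta$.

Since $\gamma\le\hat X+Z$, the matrix with columns $K_a$ equals $Z^{1/2}C_1+\hat X^{1/2}C_2$ for contractions $C_1,C_2$. Write $K_a=Y_a+Y'_a$ accordingly. Then $Y_a\in\mathrm{ran}\,\Pi$ and $\sum|Y_a|^2\le1$. Also $\sum|Y_a'|^2\le4$ and $\sum|Y_a'\rangle\langle Y_a'|\le\hat X$. Supplemental Lemma 2 gives
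$$\sum_aQ(Y_a')^2\lesssim1.\tag{S9}$$

**A first measurement.** We use an Arthurs–Kelly pointer [14]. Let $p$ be a standard Gaussian vector in $\mathrm{ran}\,\Pi$, with density $\phi(p)^2$. Define
$$(V_1\psi)(p)=\phi(p)e^{-iQ(p)}\psi,$$
and take the commuting readouts $i\partial_{Y_a}$. We have $e^{iQ(p)}Q(W)e^{-iQ(p)}=Q(R_pW)$, where $R_p=e^{-2\,\mathrm{ad}_p}$ is orthogonal on $\Lambda^2$. With $A_p=\int_0^1R_{sp}\,ds$, Duhamel's formula gives
$$i\partial_YV_1\psi=\phi\,e^{-iQ(p)}\big(Q(A_pY)-\tfrac i2\langle p,Y\rangle\big)\psi .\tag{S10}$$

Put $\bar R_s=\mathbb ER_{sp}$ and $\bar A=\mathbb EA_p$. Since $|[E,W]|^2\le2|EW|_F^2$ and $D(\Pi)\le\delta$, we get $\mathbb E|[p,W]|^2\le4\delta|W|^2$. The symmetry $p\to-p$ and the bound $1-\cos z\le z^2/2$ give
$$0\le1-\bar R_s\le8\delta=\tfrac13\qquad(0\le s\le1).\tag{S11}$$

We claim that every family $J_a$ and every $0\le s\le1$ satisfy
$$\mathbb E\sum_aQ\big((R_{sp}-\bar R_s)J_a\big)^2\lesssim\sum_a|J_a|^2.\tag{S12}$$
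The derivative of $\langle R_{sp}J,W\rangle$ in direction $E$ is $-2s\langle A_{sp}E,[R_{sp}J,W]\rangle$. The Gaussian Poincaré inequality, $\mathrm{Var}\,h\le\mathbb E|\nabla h|^2$, therefore yields
$$\mathrm{Var}\,\langle R_{sp}J,W\rangle\le8\,\mathbb E|(R_{sp}J)W|_F^2 .$$
So Supplemental Lemma 2 applies with the matrix $8\,\mathbb E\sum_a(R_{sp}J_a)^T(R_{sp}J_a)$, whose trace is $16\sum|J_a|^2$. This proves (S12).

**Removing the bias.** Put $K_a''=\bar R_1^{-1}(1-\bar A)Y_a$. By (S11), $|K''_a|\le|Y_a|/2$. After $V_1$, apply to the system a joint measurement $(V_2,x_a'')$ of the family $K''$ with error at most $\nu/2+\varepsilon$. Read out $x_a=i\partial_{Y_a}+x_a''$.

By (S10), the vector $(x_aV_2V_1-V_2V_1Q(K_a))\psi$ is the sum of $(x_a''V_2-V_2Q(K_a''))V_1\psi$ and
$$V_2\,\phi\,e^{-iQ(p)}\Big[Q\big((R_p-\bar R_1)K_a''\big)+Q\big((A_p-\bar A)Y_a\big)-Q(Y'_a)-\tfrac i2\langle p,Y_a\rangle\Big]\psi .$$
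The error is an operator norm, so it is unchanged by tensoring with the identity. Hence the first part contributes at most $\nu/2+\varepsilon$.

Each of the four bracketed terms contributes $O(1)$. For the first use (S12), and for the second use (S12) and Minkowski's inequality in $s$. For the third use (S9), and for the fourth use $\sum|Y_a|^2\le1$. Thus $\nu\le C+\nu/2$. ∎

## IV. Proof of Lemma 2

Work in a purification $\Psi$ of $\rho\otimes\sigma_\Gamma$. Superscripts indicate which Majoranas are used, and $Q^{cd}(K)=i\sum_{\mu,\nu}K_{\mu\nu}c_\mu d_\nu$. Expanding gives
$$(1-\eta)Q^{d'}-\eta Q^{c'}=(1-2\eta)Q^d-\sqrt{\eta(1-\eta)}\,Q^{cd}.$$
The matrices $\langle c_\mu c_\nu\rangle$ and $\langle d_\mu d_\nu\rangle$ have norm at most $2$, so $\langle Q^{cd}(K)^2\rangle\le8|K|^2$. The operator $Q^d(K)$ has mean $\langle K,\Gamma\rangle$ and variance at most $2|K|^2$. Hence
$$\big\|\big[(1-\eta)Q^{d'}(K)-\eta Q^{c'}(K)-(1-2\eta)\langle K,\Gamma\rangle\big]\Psi\big\|\lesssim|K| .$$

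After a unitary change of basis, $c'_\mu=c_\mu\otimes1$ and $d_\mu'=P\otimes c_\mu$. So $Q^{c'}$ and $Q^{d'}$ act on different tensor factors. Apply Lemma 1 to the operators $Q^{d'}(K_a)$, and put
$$z_a=\eta^{-1}\big[(1-\eta)x_a-(1-2\eta)\langle K_a,\Gamma\rangle\big].$$
The triangle inequality gives
$$\sum_a\|(z_a-Q^{c'}(K_a))V\Psi\|^2\lesssim\eta^{-2}\sum_a|K_a|^2 .$$

Let $\rho_x$ be the state of the $c'$ modes given the outcomes. Then $\mathbb E\rho_x=\rho^\eta$, and the left side is at least $\mathbb E\sum_a\mathrm{Var}_{\rho_x}Q(K_a)$. Replacing $\rho_x$ by $(\rho_x+P\rho_xP)/2$ changes neither fact. Carathéodory's theorem, applied to the pair (state, total variance), makes the mixture finite. ∎

## V. Proof of the mean-field bound (Theorem 1)

Linear Hamiltonians and quadratic Hamiltonians have free top eigenvectors. We may therefore normalize $\sum_{j\ge3}\omega_j|f_j|=1$. Define $\gamma\ge0$ on $\Lambda^2$ by
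$$\langle W,\gamma W\rangle=\sum_{j\ge3}\omega_j^2|\iota_Wf_j|^2 .$$
Then $\mathrm{Tr}\,\gamma\lesssim1$. Let $s_1^2\ge s_2^2\ge\cdots$ be its eigenvalues, let $E_a$ be orthonormal eigenvectors, and put $Q_a=Q(E_a)$. We measure fluctuations by
$$\mathcal V(\rho)=\sum_as_a^2\,\mathrm{Var}_\rho Q_a,\qquad\mathcal W(\rho)=n^{-1/2}\sum_{a\le n}s_a\,\mathrm{Var}_\rho Q_a .$$

For $g\in\Lambda^j$ with $3\le j\le r$, let $[g]$ be the least $A$ such that
$$\omega_j|\iota_Wg|\le A\langle W,\gamma W\rangle^{1/2}\quad\text{for all }W.$$
Then $[f_j]\le1$, and summing over a basis of $\Lambda^2$ gives $\omega_j|g|\lesssim[g]$.

Contractions commute with $\iota_W$, and $|\Gamma^{\wedge l}|\lesssim n^{l/2}$ for any covariance $\Gamma$. Hence, whenever the resulting degree is at least three,
$$[\iota_{\Gamma^{\wedge l}}g]\lesssim[g],\qquad[\iota_vg]\le|v|\,[g]\quad\text{for odd }g\text{ and }v\in\Lambda^1.\tag{S13}$$

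### A. Bounding the non-Gaussian moments

**Supplemental Lemma 3.** *Let $\rho$ be even with centered state $\tau$, and let $g\in\Lambda^j$ with $3\le j\le r$. Then*
$$\langle H(g)^2\rangle_\tau\lesssim[g]^2(1+\mathcal V(\rho)).\tag{S14}$$
*If $j$ is even, then also*
$$|\langle g,w_j\rangle|\lesssim[g](1+\mathcal W(\rho)).\tag{S15}$$

*Proof.* We have $\sum_{|R|=j-2}\langle\iota_{e_R}g,W\rangle^2=|\iota_Wg|^2$. So Supplemental Lemma 1 gives $H(g)^2\lesssim[g]^2(1+\sum_as_a^2Q_a^2)$. Now (S6) proves (S14).

Let $j=2k$. By (S4) and (S14), $|\langle g,w_j\rangle|\lesssim[g]\sqrt{1+\mathcal V(\rho)}$. Expand $m(\rho)=\sum_lw_{2l}\wedge\exp\Gamma$ and use (S13). This gives, for every even state,
$$|\langle g,m(\rho)-\exp\Gamma\rangle|\lesssim[g]\sqrt{1+\mathcal V(\rho)}.\tag{S16}$$

Let $\xi=\tau^\eta$ with $\eta=1/2$, so that $m_{2l}(\xi)=4^{-l}w_{2l}$. Lemma 2, applied to the family $s_aE_a$, writes $\xi=\mathbb E\xi_x$ with $\mathbb E\mathcal V(\xi_x)\lesssim1$. Let $\Gamma_x$ be the covariance of $\xi_x$. Applying (S16) to each $\xi_x$ gives
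$$|\langle g,w_j\rangle|\lesssim[g]+\mathbb E|\langle g,\Gamma_x^{\wedge k}\rangle| .$$

The map $F:W\mapsto\iota_W\iota_{\Gamma_x^{\wedge(k-2)}}g$ is a symmetric operator on $\Lambda^2$. By (S13) and $\omega_4^2=n$, it satisfies $nF^2\lesssim[g]^2\gamma$. The square root is operator monotone, so $\pm F\lesssim[g]\,n^{-1/2}\gamma^{1/2}$. Therefore
$$|\langle g,\Gamma_x^{\wedge k}\rangle|=|\langle\Gamma_x,F\Gamma_x\rangle|\lesssim[g]\,n^{-1/2}\sum_as_a\langle E_a,\Gamma_x\rangle^2 .$$

For $a>n$ we have $s_a\lesssim n^{-1/2}$. Since $|\Gamma_x|^2\le n$, these terms contribute $O([g])$. For $a\le n$ we use
$$\mathbb E\langle E_a,\Gamma_x\rangle^2\le\langle Q_a^2\rangle_\xi\le1+\mathrm{Var}_\rho Q_a$$
and $\sum_{a\le n}s_a\lesssim\sqrt n$. This proves (S15). ∎

### B. Localizing at all scales

Put $\eta_t=2^{t-L-1}$ for $0\le t\le L+1$, with $L$ large enough that $\eta_0^{-2}\ge2n$. Splitting the sum at $\eta_t=v^{-1/2}$ shows that, for every $v>0$,
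$$\sum_t\eta_t\min(v,\eta_t^{-2})\le4\sqrt v.\tag{S17}$$

**Supplemental Lemma 4.** *For every even $\rho_0$ there are random even states $\rho_1,\dots,\rho_L$ with $\mathbb E[\rho_t\mid\rho_{t-1}]=\rho_{t-1}^{\eta_t}$ and*
$$\mathbb E\mathcal V(\rho_t)\lesssim\eta_t^{-2}\quad(0\le t\le L),\qquad\sum_{t=0}^L\eta_t\,\mathbb E\mathcal W(\rho_t)\lesssim1 .$$

*Proof.* Put $v_a=\max(2,\mathrm{Var}_{\rho_0}Q_a)\le2n$. Supplemental Lemma 2, applied to $E_1,\dots,E_n$ with $X=\frac12$, gives $\sum_{a\le n}v_a\lesssim n$.

Let $I_t=\{a\le n:v_a>\eta_t^{-2}\}$ and $S_t=\sum_{a\in I_t}s_a$. To obtain $\rho_t$, apply Lemma 2 to $\rho_{t-1}$ with strength $\eta_t$. Use the family consisting of all $s_aE_a$ and, if $S_t>0$, the forms $\sqrt{s_a/S_t}\,E_a$ for $a\in I_t$. Its total squared norm is $O(1)$. This gives the bound on $\mathcal V$, and also
$$\mathbb E\sum_{a\in I_t}s_a\mathrm{Var}_{\rho_t}Q_a\lesssim\eta_t^{-2}S_t .$$

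Concavity of the variance and (S5) give $\mathbb E\,\mathrm{Var}_{\rho_t}Q_a\le v_a$ for all $a$ and $t$. Hence
$$\mathbb E\mathcal W(\rho_t)\lesssim n^{-1/2}\sum_{a\le n}s_a\min(v_a,\eta_t^{-2}).$$
By the choice of $L$, this bound and the bound on $\mathcal V$ also hold at $t=0$. Finally, (S17) and Cauchy–Schwarz give
$$\sum_t\eta_t\,\mathbb E\mathcal W(\rho_t)\lesssim n^{-1/2}\sum_{a\le n}s_a\sqrt{v_a}\lesssim1 .\qquad∎$$

Let $\Gamma_L$ be the covariance of $\rho_L$. Since $\eta_{L+1}=1$, every observable $F$ satisfies
$$\langle F\rangle_{\rho_0}-\mathbb E\langle F\rangle_{\sigma_{\Gamma_L}}=\sum_{t=0}^L\mathbb E\big[\langle F\rangle_{\rho_t}-\langle F\rangle_{\rho_t^{\eta_{t+1}}}\big].\tag{S18}$$

### C. Even degrees

Let $H=H(f)$, and let $\rho$ be even with covariance $\Gamma$. By (S4), (S13) and (S15),
$$\big|\langle H\rangle_\rho-\langle H\rangle_{\rho^\eta}\big|=\Big|\sum_{k\ge2}\big(1-(1-\eta)^k\big)\langle\iota_{\exp\Gamma}f,w_{2k}\rangle\Big|\lesssim\eta\,(1+\mathcal W(\rho)).\tag{S19}$$
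This used only that $[f_j]\le1$ for $j\ge4$.

Take $\rho_0$ to be a top eigenvector of $H$ with definite parity. By Supplemental Lemma 4, the right side of (S18) with $F=H$ is $O(1)$. Each $\sigma_{\Gamma_L}$ is a mixture of free states, so $\lambda_{\max}(H)\le E_{\rm free}(f)+O(1)$.

### D. Odd degrees

Now $PHP=-H$, so $\lambda:=\lambda_{\max}(H)=\|H\|$. We will apply (S18) to the even operator $H^2$.

Let $\rho$ be even with covariance $\Gamma$, and write
$$\iota_{\exp\Gamma}f=q+g_3+g_5+\cdots .$$
Here $[g_j]\lesssim1$ by (S13), and $|q|\le E_{\rm free}(f)\le\lambda$ by (S3). Put $H'=H-c(q)$. We claim that
$$\langle H'^2\rangle_\rho\lesssim\min(1+\mathcal V(\rho),\lambda^2).\tag{S20}$$

The second bound follows from $\|H'\|\le2\lambda$. For the first, let $c'=(c+d)/\sqrt2$, and let $\mathcal E$ be the partial expectation over the second system in the state $\sigma_{-\Gamma}$. Expanding $c'_S$ gives
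$$\mathcal E[H^{c'}(g_j)]=2^{-j/2}H(\iota_{\exp(-\Gamma)}g_j).$$
Since $\iota_{\exp(-\Gamma)}$ inverts $\iota_{\exp\Gamma}$, we get $H'=\sum_{j\ge3}2^{j/2}\mathcal E[H^{c'}(g_j)]$. The map $\mathcal E$ is unital and completely positive, so $\mathcal E[A]^2\le\mathcal E[A^2]$ for Hermitian $A$. Thus $\langle H'^2\rangle_\rho\lesssim\sum_j\langle H(g_j)^2\rangle_\tau$, and (S14) proves the claim.

By (S1),
$$H^2=H'^2+2H(\iota_qf)-|q|^2 .$$
All the states $\rho^\eta$ have the same $q$ and the same $H'$. By (S13) and (S19), passing from $\rho$ to $\rho^\eta$ changes the expectation of the middle term by $O(\eta\lambda(1+\mathcal W(\rho)))$.

The function $\eta\mapsto\langle H'^2\rangle_{\rho^\eta}$ is a polynomial of degree at most $r$. By (S5) and (S20), it is $O(\min(1+\mathcal V(\rho),\lambda^2))$ on $[0,1]$. By Markov's inequality for polynomials, so is its derivative. Hence
$$\big|\langle H^2\rangle_\rho-\langle H^2\rangle_{\rho^\eta}\big|\lesssim\eta\big[\lambda(1+\mathcal W(\rho))+\min(1+\mathcal V(\rho),\lambda^2)\big].$$

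Take $\rho_0$ to be a top eigenvector of $H^2$ with definite parity. Then (S18), Supplemental Lemma 4, Jensen's inequality and (S17) give
$$\lambda^2-\mathbb E\langle H^2\rangle_{\sigma_{\Gamma_L}}\lesssim\lambda+\sum_t\eta_t\min(\eta_t^{-2},\lambda^2)\lesssim\lambda .$$

Gaussian states have $\mathcal V\lesssim1$. So (S20) gives $\langle H^2\rangle_{\sigma_\Gamma}^{1/2}\le E_{\rm free}(f)+C$ for every $\Gamma$. Therefore
$$\lambda^2-C\lambda\le(E_{\rm free}(f)+C)^2,$$
which implies $\lambda\le E_{\rm free}(f)+2C$. This completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2

### A. Upper bound

Let $H=H(h)$ with $h\in\Lambda^\kappa$ and $|h|=1$. We first show that some free state has energy at least $\lambda_{\max}(H)-O(\omega_j)$. For $\kappa=j$ this is Theorem 1. For $\kappa=2n-j$ there are two cases, each involving a unit $f\in\Lambda^j$.

If $j$ is odd, then $H=iPH(f)=e^{i\pi P/4}H(f)e^{-i\pi P/4}$. The unitary $e^{i\pi P/4}$ preserves the set of free states, because it commutes with $G$ and acts on $(\alpha|0\rangle+\beta|1\rangle)|0\cdots0\rangle$ as $e^{i\pi Z_1/4}\in G$. So Theorem 1 applies.

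If $j$ is even, then $H=PH(f)$. Theorem 1 for $\pm f$ gives a pure Gaussian state $\chi$ with $|\langle H\rangle_\chi|\ge\|H\|-O(\omega_j)$. If $\langle H\rangle_\chi<0$, replace $\chi$ by $c_\mu\chi$ for a uniformly random $\mu$. This multiplies the mean energy by $-(1-j/n)$. By (S7), the additional loss is $O(n^{j/4-1})=O(\omega_j)$.

By the separation theorem, $m_\kappa(\rho)$ lies within $O(\omega_j)$ of $m_\kappa(\sigma')$ for some mixture $\sigma'$ of free states.

By (S7), every state has $|m_\kappa|^2\lesssim n^{\lfloor j/2\rfloor}=n\omega_j^2$. Let $\sigma$ be the average of $n$ independent samples from the mixture $\sigma'$. Then $\mathbb E|m_\kappa(\sigma)-m_\kappa(\sigma')|^2\lesssim\omega_j^2$. Fix a sample that achieves this bound. Now (1) gives (3), because $\omega_j^2/\binom{2n}j\lesssim n^{-\lceil j/2\rceil-1}$.

### B. Lower bound

Any two monomials of $H(\varphi)$ share one index, so they commute. Their supports are the lines of the Fano plane, which span a four-dimensional binary code. The relations among them are generated by the three products of the four terms avoiding index $1$, $2$ or $4$. Direct multiplication shows that each product equals $+1$.

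So the seven terms have a common $+1$ eigenvector, and $\lambda_{\max}(H(\varphi))=7$. For any further basis vector $e_0$, the operator $H(e_0\wedge\varphi)$ squares to $H(\varphi)^2$ and anticommutes with $c_0$. Its top eigenvalue is therefore also $7$.

The matrix $\iota_u\varphi$ is, up to sign, the cross product with the component of $u$ in $\mathbb R^7$ [11]. It has rank at most six and norm at most $|u|$. Write the covariance of a Gaussian state as $e_0\wedge u+\Gamma$, with $u$ and $\Gamma$ supported on $e_0^\perp$. Then
$$|\langle H(e_0\wedge\varphi)\rangle|=|\langle\iota_u\varphi,\Gamma\rangle|\le3 .$$
Let $T$ be a set of modes disjoint from these eight Majoranas. Measuring the modes in $T$ first, we see that every Gaussian state obeys
$$|\langle H(e_0\wedge\varphi)\,Z_T\rangle|\le3.\tag{S21}$$

*Even $\kappa=2k$.* Let $H$ be the product of $\sum_{\rm blocks}H(e_8\wedge\varphi)$ and $\sum_{|T|=k-2}Z_T$, where $T$ ranges over subsets of the remaining $n-4b$ qubits. Put $M=b\binom{n-4b}{k-2}$.

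The coefficient vector of $H$ has squared norm $7M$, and the state in (5) has energy $7M$. Free states have Gaussian even moments, so (S21) bounds their energy by $3M$ in absolute value. The squared distance is therefore at least $(4M)^2/(7M)$, which is (5).

*Odd $\kappa=2k+1$.* Let $H=H(h)=H(\varphi)\sum_{|T|=k-1}Z_T$, where $T$ ranges over subsets of the last $n-4$ qubits. Put $M=\binom{n-4}{k-1}$.

The energy of a free state is at most $|\langle h,u\wedge\exp\Gamma\rangle|$ for some unit $u$ with $\Gamma u=0$. Add a new mode with a Majorana $e_0$. Then $e_0\wedge u+\Gamma$ is a covariance matrix, and
$$\langle h,u\wedge\exp\Gamma\rangle=\langle e_0\wedge h,\exp(e_0\wedge u+\Gamma)\rangle .$$
By (S21), this is at most $3M$ in absolute value. The state in (4) has energy $7M$, and $|h|^2=7M$. This proves (4).

With $b=\lfloor n/8\rfloor$, both bounds are of order $\omega_\kappa^2$. They transfer to the module $2n-\kappa$: use $\pm PH$ in the even case, and conjugate by $e^{i\pi P/4}$ in the odd case. Equation (1) now gives part (b). ∎

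## VII. Proof of Corollary 1

Apply Theorem 1 and the separation theorem with the norm $(\sum_{k=1}^r\omega_{2k}^{-2}|m_{2k}|^2)^{1/2}$. This gives a single random covariance $\Gamma$ with
$$\big|m_{2k}(\rho)-\mathbb E\,\Gamma^{\wedge k}/k!\big|\lesssim n^{(k-1)/2}\qquad(1\le k\le r).$$
Let $\Gamma'$ be an independent copy, and put $x=\langle\Gamma,\Gamma'\rangle/n\in[-1,1]$. The Gaussian overlap formula reads
$$\sum_kz^k\frac{\langle\Gamma^{\wedge k},\Gamma'^{\wedge k}\rangle}{k!^2}=\det(1+z\Gamma^T\Gamma')^{1/2}=\exp\sum_{l\ge1}\frac{(-1)^{l-1}z^l}{2l}\,\mathrm{Tr}\big[(\Gamma^T\Gamma')^l\big].$$
Each trace is at most $2n$ in absolute value. So the coefficient of $z^k$ is $(nx)^k/k!+O(n^{k-1})$. Taking expectations gives
$$|m_{2k}(\rho)|^2=\frac{n^k}{k!}\,\mathbb E[x^k]+O(n^{k-1/2}).$$
Dividing by $\binom nk$ proves the corollary. ∎

## VIII. Remark on modules of growing degree

Let $2\le l\le\min(\kappa,2n-\kappa)$. Every state satisfies
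$$|m_\kappa(\rho)|^2\Big/\tbinom{2n}\kappa\le C_l\,n^{-\lceil l/2\rceil}.$$

To see this for $\kappa\le n$, choose a uniformly random $\kappa$-set as $R\cup T$, where $|R|=\kappa-l$ and $T$ is an $l$-subset of the complement of $R$. For fixed $R$, the numbers $\mathrm{Tr}[\rho c_Rc_T]$ are real up to a common phase. Since $c_R$ is unitary, (S7) bounds the sum of their squared moduli by $C_ln^{\lfloor l/2\rfloor}$. There are at least $\binom nl$ choices of $T$, which gives the claim. For $\kappa>n$, pass to complements and replace $c_R$ by $Pc_R$.

The coherence term in the variance formula of [1] is at most the purity term, by Cauchy–Schwarz, and arises for $O\in\mathcal B_\kappa$ only when $\kappa=n$. Hence a normalized $O\in\mathcal B_\kappa$ can have inverse-polynomial variance only if $\min(\kappa,2n-\kappa)$ stays bounded.
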